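\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prb}{\mathbb{P}}
\allowdisplaybreaks

\title{Order-Optimal Download Cost of $K$-Private Set Intersection at Fixed Error or Fixed Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one-round $K$-private set intersection ($K$-PSI). A user asks whether a hidden element is stored by at least $K$ out of $M$ parties, and should learn nothing else, not even the number of holders. Each party has replicated databases, a fixed number of which (not all) may collude, and the user colludes with none of them. The error probability and the leakage to the user are at most $\epsilon\le 1/4$. Let $k=\min(K,M-K+1)$. For every fixed $\epsilon>0$, we show that the optimal download cost is $\Theta(M\log 2k)$ bits, uniformly in $K$. For every fixed $k$, we show that it is $\Theta(M\log\min(M,\log\frac1\epsilon))$ bits, uniformly in $\epsilon$. For arbitrary parameters, it lies between $\Omega(M\log n)$ and $M(\log n)^{2+o(1)}$, where $n=\min(M,k+\log\frac1\epsilon)$. Hence, at fixed error, the download can be linear in $M$ exactly when $k$ is bounded, whereas private membership aggregation, which reveals the count, needs $\Omega(M\log M)$ bits. The converse in $k$ also holds for answer entropies and under block coding. For $\epsilon=0$, we reduce the best known cost of perfectly private majority from $O(M\log^3M\log\log M)$ to $M(\log M)^{2+o(1)}$.
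\end{abstract}

\section{Introduction}
Private set intersection (PSI) is a basic multi-party computation, in which several parties find their common elements and keep the others secret. Its information-theoretic version is studied through private information retrieval (PIR) in \cite{wang_psi,wang_mp}. In $K$-PSI \cite{kpsi}, the user only wants to know whether at least $K$ of the $M$ parties hold an element. The scheme of \cite{kpsi} has a communication cost that is exponential in $K$.

To avoid this cost, Nomeir, Vithana and Ulukus \cite{pma} introduce private membership aggregation (PMA), where the user obtains the exact number of holders by downloading a number of symbols that is linear in $M$. This does not settle $K$-PSI, for two reasons. First, the count is precisely what $K$-PSI is meant to hide. Second, each symbol has at least $\log(M+1)$ bits. Thus, it remains to find how many bits $K$-PSI needs, and when this number is linear in $M$.

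If the element is public, $K$-PSI is the computation of a threshold function with private simultaneous messages (PSM) \cite{fkn,ik}. For $K\in\{1,M\}$, the scheme of \cite{fkn} uses $O(\log M)$ bits per party, and a folklore scheme with error $\epsilon$ uses $O(\log\frac1\epsilon)$ bits. Ball, Crawford-Kahrl, Podolskii and Prior \cite{bckpp} prove that OR and majority need $(1-o(1))M\log M$ bits when no error is allowed, and give the upper bound $O(M\log^3M\log\log M)$ for majority. Holmgren and Wu \cite{hw} show that, for zero or sufficiently small error, only symmetric functions of constant period have linear cost. Ball, Podolskii and Prior \cite{bpp} give quasi-polynomial PSM schemes for all functions, and obtain $M2^{O((\log\log M)^2)}$ for all symmetric functions. To our knowledge, no earlier converse grows with the threshold when the error is fixed.

In this paper, we find the order of the optimal download cost as a function of the threshold when the error is fixed, and as a function of the error when the threshold is fixed. The cost per party is logarithmic in the distance of $K$ from the ends of its range, and doubly logarithmic in $1/\epsilon$ until it saturates at order $\log M$. When both parameters vary, our upper bound per party is at most nearly the square of our lower bound.

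Our main converse works as follows. We hand the user both possible answers of a few parties. This reveals the count, but little about any individual party. We deduce that the count becomes almost invisible when the answer of a typical party is removed, so this one answer must carry it. Exposing both answers of a party is the starting point of the Ne\v{c}iporuk-type bounds in \cite{bhilm}, and we extract the count digit by digit as in \cite{mnsw}. Our second converse is a robust form of the rank argument of \cite{bckpp}. Our schemes hash the parties into a few blocks and use the block parities, as in Hamming distance sketches \cite{hszz}. They also use multiplicative blinding \cite{kbh}, quadratic characters \cite{fkn}, Chinese remaindering \cite{st,bckpp}, and the PSM schemes of \cite{bpp,kol}.

\section{Problem Formulation}
We use the type I collusion model of \cite{pma}. There are $M\ge2$ parties and $E$ elements. Party $i$ replicates its incidence vector $P_i\in\{0,1\}^E$ over $N$ databases, of which any $T<N$ may collude. We write $P=(P_1,\ldots,P_M)$. For a public $K\in[M]$, a user with index $\theta\in[E]$ wants
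\begin{align}
f=\one(\kappa\ge K),\qquad \kappa=\sum_{i=1}^M x_i,\qquad x_i=P_i(\theta).
\end{align}
All participants follow the protocol, and the user does not collude with any database.

The databases have common randomness $\mathcal S$, which is unknown to the user. The user sends queries $Q=(Q_{ij})$, where $Q$, $\mathcal S$ and $P$ are independent and take finitely many values. Database $j$ of party $i$ returns an answer $A_{ij}$, which is a function of $(Q_{ij},P_i,\mathcal S)$ with values in a fixed alphabet $\mathcal A_{ij}$. Let $A=(A_{ij})$.

There are three requirements, with a parameter $0\le\epsilon\le1/4$. First, the index is perfectly private, i.e., for uniform $\theta$,
\begin{align}\label{userpriv}
I(\theta;Q_{i\mathcal T})=0,\quad i\in[M],~\mathcal T\subset[N],~|\mathcal T|\le T.
\end{align}
Second, the user computes an estimate $\hat f$ from $(\theta,Q,A)$ such that, for every $\theta$ and every value of $P$,
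\begin{align}\label{rel}
\Prb(\hat f\ne f)\le\epsilon.
\end{align}
Third, for every $\theta$ and every distribution of $P$,
\begin{align}\label{leak}
I(P;Q,A\,|\,f)\le\epsilon.
\end{align}
The case $\epsilon=0$ is perfect reliability and perfect privacy. The download cost, in bits, is
\begin{align}
D=\sum_{i,j}\log|\mathcal A_{ij}|,
\end{align}
and $D^*$ is its minimum subject to \eqref{userpriv}--\eqref{leak}.

Logarithms are binary, and $h$ is the binary entropy function, which satisfies $h(p)\le2\sqrt p$. We define
\begin{align}
k=\min(K,M-K+1),\quad n=\min\Big(M,\,k+\log\frac1\epsilon\Big),
\end{align}
with $\log\frac10=\infty$. Complementing all the sets negates $f$ and exchanges $K$ with $M-K+1$. Hence, we assume $K=k\le(M+1)/2$ in all schemes and proofs.

\section{Main Results}
\begin{theorem}\label{thm_conv}
There is an absolute constant $c>0$ such that, for all $M,K,E$, all $T<N$ and all $0\le\epsilon\le1/4$,
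\begin{align}
D^*\ge cM\log n.
\end{align}
\end{theorem}

\begin{theorem}\label{thm_ach}
In the same setting, $D^*\le(T+1)M\ell$ holds with each of the following values of $\ell$,
\begin{align}
\ell&=O\big(\epsilon^{-1}\log(k/\epsilon)\big),\quad\text{if }\epsilon>0,\label{ach1}\\
\ell&=2^{O((\log\log 4k)^2)}\log n,\label{ach2}\\
\ell&=O\big((\log n)^{2+\delta}\big),\quad\text{for any fixed }\delta>0.\label{ach3}
\end{align}
The constants are absolute, except that the last depends on $\delta$.
\end{theorem}

Combining Theorem~\ref{thm_conv} with \eqref{ach1} and \eqref{ach2} gives the following.

\begin{theorem}\label{thm_tight}
Let $T$ be fixed and $N>T$. For every fixed $\epsilon\in(0,1/4]$, uniformly in $M$, $K$ and $E$,
\begin{align}\label{tight1}
D^*=\Theta(M\log 2k).
\end{align}
For every fixed $k$, uniformly in $M$, $E$ and $\epsilon\in[0,1/4]$,
\begin{align}\label{tight2}
D^*=\Theta\Big(M\log\min\Big(M,\log\frac1\epsilon\Big)\Big).
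\end{align}
\end{theorem}

The dependence on $k$ cannot be avoided by block coding, by variable-length answers, or by a much weaker privacy constraint.

\begin{theorem}\label{thm_batch}
Suppose that the user asks about $L\ge1$ distinct elements in one round, and recovers each of the $L$ threshold bits with error probability at most $\epsilon\le1/4$, for every value of $P$. Suppose also that $I(P;Q,A)\le Lk^{1/3}$ for every distribution of $P$. Let $L\ell_i$ be the maximum of $H(A_{i1},\ldots,A_{iN}|Q)$ over all fixed values of $P_i$. Then,
\begin{align}
\frac1M\sum_{i=1}^M\ell_i\ge\frac{1-h(\epsilon)}{3}\log k-O(\log\log4k).
\end{align}
\end{theorem}

\begin{remark}
A PMA scheme with error $\epsilon$, and leakage $\epsilon$ beyond the count, determines the majority bit and reveals at most $\log(M+1)+\epsilon$ bits. By Theorem~\ref{thm_batch}, it downloads $\Omega(M\log M)$ bits. Thus, for fixed $T$ and $\epsilon>0$, hiding the count costs at most a constant factor more than revealing it, and is cheaper by an unbounded factor when $k=M^{o(1)}$.
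\end{remark}

\begin{remark}
For ordinary PSI, i.e., $K=M$, and $\epsilon=2^{-\lambda}$, the earlier schemes use $O(\min(\lambda,\log M))$ bits per party. By \eqref{tight2}, the correct order is $\min(\log\lambda,\log M)$.
\end{remark}

\begin{remark}
For $\epsilon=0$, the construction behind \eqref{ach3} is a perfect PSM scheme with $(\log M)^{2+o(1)}$ bits per party, for every threshold. The corresponding bound for majority in \cite{bckpp} is $O(\log^3M\log\log M)$.
\end{remark}

\section{Proposed Schemes}
The three schemes have the same queries and answers, which we describe first. The supporting lemmas are in the Appendix.

\subsection{Common Structure}\label{common}
\subsubsection*{Step 1: Blocks}
The user chooses a map $\Omega:[M]\to[B]$, with $B\le M$, which assigns each party to a block. We use either \emph{random blocks}, where $\Omega$ is uniform, or \emph{singleton blocks}, where $B=M$ and $\Omega$ is the identity. Let
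\begin{align}
y_b=\bigoplus_{i:\Omega(i)=b}x_i,\qquad u=\sum_{b=1}^By_b.
\end{align}
Thus, $u$ is the number of odd blocks, and $u\le\min(\kappa,B)$. For singleton blocks, $u=\kappa$.

\subsubsection*{Step 2: Messages}
An \emph{encoding} over a finite abelian group $V$ is a random triple $(\alpha,\alpha',\beta)\in V^3$. Its \emph{size} is $\log|V|$, and its \emph{value} at a pair of non-negative integers is
\begin{align}
U(\kappa,u)=\kappa\alpha+u\alpha'+\beta.
\end{align}
The parties draw the triple from $\mathcal S$. They also draw $r_1,\ldots,r_M,r'_1,\ldots,r'_B\in V$, uniformly subject to having sum $\beta$, and independent uniform strings $z_1,\ldots,z_M$ of $\lceil\log|V|\rceil$ bits. Let $v_b(y)$ be the element $y\alpha'+r'_b$, written as a string of this length. The message $Z_i(x_i)$ of party $i$ consists of
\begin{align}
&x_i\alpha+r_i,\label{part1}\\
&x_i\big(v_{\Omega(i)}(0)\oplus v_{\Omega(i)}(1)\big)\oplus z_i,\label{part2}\\
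&v_i(0)\oplus\bigoplus_{i':\Omega(i')=i}z_{i'},\quad\text{if } i\le B.\label{part3}
\end{align}

\subsubsection*{Step 3: Queries and Answers}
The user fetches $Z_i(x_i)$ with the standard symmetric PIR scheme \cite{gikm}. It draws $q_1,\ldots,q_{T+1}\in\F_2^E$ uniformly, subject to their sum being the $\theta$th unit vector, and sends $Q_{ij}=(\Omega,q_j)$ for $j\le T+1$. The answers are
\begin{align}
A_{ij}=z_{ij}\oplus\bigoplus_{e=1}^Eq_j(e)Z_i(P_i(e)),
\end{align}
where $z_{i1},\ldots,z_{i,T+1}$ are fresh strings that are uniform subject to having XOR zero. The other databases are not used. Any $T$ of the $q_j$ are uniform, so \eqref{userpriv} holds.

\subsubsection*{Decoding Structure}
The XOR of the answers of party $i$ is $Z_i(x_i)$. The XOR of the strings \eqref{part2} in block $b$ and the string \eqref{part3} of party $b$ is $v_b(y_b)$. Adding these $B$ elements and the $M$ elements \eqref{part1} gives $U=U(\kappa,u)$. By Lemma~\ref{lem_view}, the user learns nothing beyond $(\Omega,U)$. The download cost satisfies
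\begin{align}\label{cost}
D\le3(T+1)M\lceil\log|V|\rceil.
\end{align}
It remains to choose the blocks and a small encoding.

\subsection{Proposed Scheme for Fixed Error}\label{scheme1}
Let $B_0=\lceil48K^2/\epsilon^2\rceil$. We use $B=B_0$ random blocks if $B_0<M$, and singleton blocks otherwise. By Lemma~\ref{lem_blocks}(a), $\hat f=\one(u\ge K)$ differs from $f$ with probability at most $\epsilon^2/16$.

Set $R=2B$, $W=\lceil4R/\epsilon\rceil$ and $a=2W+1$. Let $a'$ be the least integer such that
\begin{align}\label{harm}
\Gamma:=\sum_{j=a}^{a'}\frac1j\ge\frac8\epsilon\big(1+\ln(aR)\big).
\end{align}
Draw $\rho\in\{a,\ldots,a'\}$ with $\Prb(\rho=j)=1/(j\Gamma)$, and draw an independent $\zeta$ uniformly from $\{-W,\ldots,W\}$. The value of the encoding is
\begin{align}\label{blind}
U=\rho\,(2u-2K+1)+\zeta,
\end{align}
in the cyclic group of order $2(a'R+W)+1$. Since $1\le|2u-2K+1|\le R$, the user recovers $U$ as an integer. Since $\rho>W$, its sign gives $\hat f$.

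By Lemmas~\ref{lem_view} and~\ref{lem_blind}, the leakage is at most
\begin{align}
I(P;\Omega,\hat f\,|f)+I(P;U|\Omega,\hat f,f)\le h\Big(\frac{\epsilon^2}{16}\Big)+\frac\epsilon2\le\epsilon.
\end{align}
As $\sum_{j=a}^{t}1/j\ge\ln(t/a)$, the size of the encoding is $O(\epsilon^{-1}\log(K/\epsilon))$. This proves \eqref{ach1}.

\subsection{Reducing the Range of the Count}\label{range}
For small $\epsilon$, we let $\kappa$ handle the small counts and $u$ handle the large counts. Let $B_0=\max(4K,\lceil8\ln(12/\epsilon^2)\rceil)$. If $B_0^2<M$, we use $B=B_0$ random blocks and set $R=B_0^2$. Otherwise, and in particular if $\epsilon=0$, we use singleton blocks and set $R=M$. In both cases, $K\le B\le R=O(n^2)$.

A \emph{test} is a Boolean function $\tau$ on the non-negative integers such that $\tau(s)=\one(s\ge K)$ for all $s\le R$. Given a test, let
\begin{align}\label{fhat}
\hat f=\tau(\kappa)\vee\tau(u).
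\end{align}
If $\kappa<K$, both terms are $0$. If $K\le\kappa\le R$, the first term is $1$. If $\kappa>R$, the second term is $1$, except with probability $3e^{-B/8}\le\epsilon^2/4$, by Lemma~\ref{lem_blocks}(b).

Hence, it suffices to find an encoding whose value determines \eqref{fhat}, and has a distribution that depends only on \eqref{fhat}. The error is then at most $\epsilon^2/4$, and the leakage is at most $H(\hat f|f)\le h(\epsilon^2/4)\le\epsilon$.

We build such encodings by composition, as is usual for randomized encodings \cite{aik}. We say that a Boolean function $g(\kappa,u)$ has \emph{price} $w\ge1$ if there are a group $V$ with $\log|V|\le w$, and distributions $\nu_0,\nu_1$ on $V$ with disjoint supports, with the following property. For each table $\pi:\{0,1\}\to\{0,1\}$, some encoding over $V$ satisfies
\begin{align}
U(\kappa,u)\sim\nu_{\pi(g(\kappa,u))},\quad\text{for all }\kappa,u\ge0.
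\end{align}
Constant functions have price $1$. Lemma~\ref{lem_price}(b) shows that, for an odd prime $p$, every Boolean function of $\kappa\bmod p$, or of $u\bmod p$, has an integer price $\gamma(p)=2^{O((\log\log2p)^2)}$.

\subsection{Proposed Scheme for Fixed Threshold}\label{scheme2}
Choose primes $p\in(2K,4K]$ and $p'\in(R+1,2R+2]$. For $0\le t<p$, let $G(t)=t+1$ if $t<K$, and $G(t)=0$ otherwise. Define
\begin{align}
\phi(s)=s+1-G(s\bmod p).
\end{align}
Then, $\phi(s)=0$ for $s<K$, and $1\le\phi(s)\le s+1$ for $s\ge K$. Thus, $\tau(s)=\one(p'\nmid\phi(s))$ is a test.

Fix $\omega\in\F_{p'^2}\setminus\F_{p'}$. The element $Y=\phi(\kappa)+\omega\phi(u)$ is zero if and only if $\hat f=0$. Expanding the two values of $G$ in binary gives
\begin{align}
Y=\kappa+1+\omega(u+1)+\sum_{i=1}^{a}c_ig_i,
\end{align}
where $a=2\lceil\log(K+1)\rceil$, the $c_i\in\F_{p'^2}$ are constants, and each bit $g_i$ has price $\gamma(p)$.

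Draw a uniform non-zero $\rho\in\F_{p'^2}$, and draw $\beta_0,\ldots,\beta_a$ uniformly subject to having sum zero. Consider
\begin{align}
\rho\big(\kappa+1+\omega(u+1)\big)+\beta_0,\qquad \rho c_ig_i+\beta_i,\quad i\in[a].
\end{align}
These elements are uniform subject to having sum $\rho Y$. This sum is zero if $\hat f=0$, and is a uniform non-zero element if $\hat f=1$. The first element is already affine in $(\kappa,u)$, and we encode the others by Lemma~\ref{lem_sub}. The total size is $O(a\gamma(p)\log p')$, which proves \eqref{ach2}.

\subsection{Proposed Scheme for General Parameters}\label{scheme3}
Let $\Lambda=\log4R$. Let $m$ be the product of the first $r$ odd primes, where $r$ is minimal such that $m\ge16R$. By Chebyshev's estimates, $r$, $\log m$ and all of these primes are $O(\Lambda)$. For $s\ge0$, $0\le j\le\lceil\log m\rceil$ and primes $p\mid m$, define
\begin{align}
t_{p,j}&=2^j(2s-2K+1)(m/p)^{-1}\bmod p,\\
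Y_j&=\sum_{p\mid m}\lfloor16r\,t_{p,j}/p\rfloor,\label{Yj}
\end{align}
where $0\le t_{p,j}<p$. Let $\psi_j\in[-\frac12,\frac12)$ be congruent to $Y_j/(16r)$ modulo $1$. We call $j$ \emph{active} if $|\psi_j|>\frac18$, and \emph{positive} if $\psi_j>\frac18$. Let $\tau(s)=1$ if and only if there is an active index and the first one is positive. By Lemma~\ref{lem_sign}, $\tau$ is a test.

We bound the price of \eqref{fhat} in three steps. First, each binary digit of a summand in \eqref{Yj} is a function of $s\bmod p$. For $s\in\{\kappa,u\}$, it has price $\gamma(p)=\Lambda^{o(1)}$.

Second, $Y_j$ is a weighted sum of $O(r\log2r)$ such digits, and is determined by its residue modulo a prime in $(16r^2,32r^2]$. By Lemma~\ref{lem_price}(c), the indicators of $j$ being active and of $j$ being positive have price $\Lambda^{1+o(1)}$.

Third, split the indices into two halves. The first active index is positive if and only if this holds in the first half, or the first half has no active index and it holds in the second half. This recursion gives a formula for \eqref{fhat} in the indicators, with $O(\Lambda\log\Lambda)$ leaves and depth $O(\log\Lambda)$. By Lemma~\ref{lem_price}(a), $\hat f$ has price $\Lambda^{2+o(1)}$. Taking the identity table proves \eqref{ach3}.

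\section{Conclusions}
We determined the order of the optimal download cost of one-round $K$-PSI for a fixed collusion level, when either the error $\epsilon>0$ or the parameter $k$ is fixed. At fixed error, a download that is linear in the number of parties is possible if and only if $k$ is bounded. When $k$ and $1/\epsilon$ both grow, a gap between $\log n$ and $(\log n)^{2+o(1)}$ bits per party remains, and this includes perfectly private majority. Also, unlike the converse in $k$, the converse in $\epsilon$ is proved only for a single element and fixed answer alphabets.

\section{Appendix: Proofs}
Lemmas~\ref{lem_view}--\ref{lem_sign} complete the proof of Theorem~\ref{thm_ach}. Lemmas~\ref{lem_count}--\ref{lem_flat} prove Theorem~\ref{thm_batch}. Together with Lemmas~\ref{lem_rank} and~\ref{lem_eps}, they prove Theorem~\ref{thm_conv}. We write $d_{\rm TV}$ for the total variation distance.

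\subsection{Achievability}
\begin{lemma}\label{lem_view}
For fixed $\theta$, the scheme in Section~\ref{common} satisfies the Markov chain $P\to(\Omega,U)\to(Q,A)$.
\end{lemma}
\begin{Proof}
Condition on $P$, $\Omega$ and $(\alpha,\alpha',\beta)$. The elements $x_i\alpha+r_i$ and $y_b\alpha'+r'_b$ are uniform subject to having sum $U$. Given all $r_i$ and $r'_b$, the strings \eqref{part2} and \eqref{part3} that belong to block $b$ are uniform subject to having XOR $v_b(y_b)$, independently over the blocks. The vectors $q_j$ are independent of all these variables. Given everything so far, the answers of party $i$ are uniform subject to having XOR $Z_i(x_i)$, independently over the parties. Each stage can therefore be sampled from $(\Omega,U)$ and the outputs of the earlier stages.
\end{Proof}

\begin{lemma}\label{lem_blocks}
For $B$ random blocks, the following hold.

(a) If $\kappa\ge K$, then $\Prb(u<K)\le3K^2/B$.

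(b) If $B\ge4K$ and $\kappa\ge B^2$, then $\Prb(u<K)\le3e^{-B/8}$.
\end{lemma}
\begin{Proof}
(a) Assign all but $K$ of the holders to blocks. If at least $2K$ blocks are now odd, at least $K$ of them stay odd. Otherwise, fewer than $3K$ blocks are odd during the last $K$ assignments. The probability that one of these assignments hits an odd block is at most $3K^2/B$. If none does, then $u\ge K$.

(b) By Fourier inversion on $\F_2^B$, each value of $(y_1,\ldots,y_B)$ has probability at most
\begin{align}
2^{-B}\sum_{J\subseteq[B]}\Big|1-\frac{2|J|}{B}\Big|^\kappa\le2^{1-B}+e^{-2\kappa/B}\le3\cdot2^{-B}.
\end{align}
By Hoeffding's inequality, at most $2^Be^{-B/8}$ vectors have weight less than $B/4$.
\end{Proof}

\begin{lemma}\label{lem_blind}
The encoding \eqref{blind} satisfies $I(P;U|\Omega,\hat f,f)\le\epsilon/2$.
\end{lemma}
\begin{Proof}
Fix $(P,\Omega)$ such that $x=2u-2K+1>0$. Every possible value $v$ of $U$ satisfies $1\le v-W\le a'R$. At most $2W/x+1$ integers $j$ satisfy $|jx-v|\le W$, and each of them is at least $(v-W)/x$. Hence,
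\begin{align}
\Prb(U=v)\le\frac{2W+x}{(2W+1)(v-W)\Gamma}\le\frac{1+\epsilon/8}{(v-W)\Gamma}.
\end{align}
The right hand side does not depend on $x$. Its sum over the stated range of $v$ is at most $(1+\epsilon/8)^2$, by \eqref{harm} and
\begin{align}
\sum_{t=1}^{a'R}\frac1t\le1+\ln a+\Gamma+\ln R.
\end{align}
Normalizing it gives a distribution $\nu_1$ from which the distribution of $U$ has divergence at most $2\log(1+\epsilon/8)\le\epsilon/2$. For $x<0$, the same holds for the reflection $\nu_0$ of $\nu_1$. The conditional mutual information is at most the expected divergence from $\nu_{\hat f}$.
\end{Proof}

\begin{lemma}\label{lem_sub}
Let $g_1,\ldots,g_a$ have price $w$. Let $m_1,\ldots,m_a$ be jointly random maps from $\{0,1\}$ to binary strings of fixed lengths, with total length $t$. There is an encoding of size at most $tw$ whose value, given the maps, is the output of a channel with input $(m_1(g_1),\ldots,m_a(g_a))$. The channel depends only on the functions $g_i$ and the lengths, and its output determines its input.
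\end{lemma}
\begin{Proof}
Given the maps, each bit of $m_i(\cdot)$ is a table $\pi$. For each such bit, independently draw the encoding for $g_i$ and $\pi$, and take the direct product. The channel replaces each input bit $v$ by an independent sample from the corresponding $\nu_v$.
\end{Proof}

A perfect PSM scheme of length $t$ for $G:\{0,1\}^a\to\{0,1\}$ is a family of random maps as in Lemma~\ref{lem_sub}, such that $(m_i(y_i))_{i\in[a]}$ determines $G(y)$ and has a distribution that depends only on $G(y)$. We use two known results. Every function of $a\ge2$ bits has such a scheme of length $2^{O(\log^2a)}$ \cite[Theorem~1]{bpp}. Every formula with binary AND and OR gates and negations, having $s$ leaves and depth $d\ge2$, has such a scheme of length $sd^{O(1)}$ \cite{kol}.

\begin{lemma}\label{lem_price}
Let $g_1,\ldots,g_a$ have price $w$, and let $p$ be an odd prime.

(a) Every Boolean function $G(g_1,\ldots,g_a)$ has price $2^{O(\log^2(a+2))}w$. If $G$ has a formula with $s$ leaves and depth $d\ge2$, it has price $sd^{O(1)}w$.

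(b) Every Boolean function of $\kappa\bmod p$, or of $u\bmod p$, has an integer price $\gamma(p)=2^{O((\log\log2p)^2)}$.

(c) For integers $c_i\ge0$, every Boolean function of $\sum_ic_ig_i\bmod p$ has price $a\gamma(p)w$.
\end{lemma}
\begin{Proof}
(a) Take a perfect PSM scheme for the function $(y,\pi(0),\pi(1))\mapsto\pi(G(y))$ of $a+2$ bits. In the second case, this function has a formula with $2s+2$ leaves and depth $d+O(1)$. For a given table, the messages for the last two inputs do not depend on $(\kappa,u)$, so we attach them to the constant function $0$. Now apply Lemma~\ref{lem_sub}.

(b) Let $\chi$ be the quadratic character of $\F_{p^2}$. For $c\in\F_{p^2}\setminus\F_p$, define a bit $g_c(\kappa)$ by $\chi(\kappa+c)=(-1)^{g_c(\kappa)}$. This bit has price $2\log p$. Indeed, let $\nu_0$ and $\nu_1$ be uniform on the non-zero squares and on the non-squares, and draw $\rho\sim\nu_{\pi(0)}$. We take $U=\rho$ if $\pi$ is constant, and $U=\rho(\kappa+c)$ otherwise.

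For distinct $s,s'\in\F_p$, we have the standard identity
\begin{align}
\sum_{c\in\F_{p^2}}\chi\big((s+c)(s'+c)\big)=-1.
\end{align}
The terms with $c\in\F_p$ are non-negative, as every element of $\F_p$ is a square in $\F_{p^2}$. Hence, $g_c(s)\ne g_c(s')$ for more than half of the $c\notin\F_p$. By a union bound, some $\lceil2\log p\rceil$ of the bits $g_c$ separate all pairs, and so determine $\kappa\bmod p$. Part (a) completes the proof. The argument for $u$ is the same.

(c) Let $G$ be the function on $\F_p$, and let $Y=\sum_ic_ig_i$. For a table $\pi$, draw the encoding $(\alpha,\alpha',\beta)$ given by (b) for $G(\kappa\bmod p)$. Draw $\beta_1,\ldots,\beta_a$ uniformly subject to having sum $\beta$, and let $m_i(y)=c_iy\alpha+\beta_i$, written with $\gamma(p)$ bits. The elements $m_i(g_i)$ are uniform subject to having sum $U(Y,0)\sim\nu_{\pi(G(Y\bmod p))}$. Now apply Lemma~\ref{lem_sub}.
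\end{Proof}

\begin{lemma}\label{lem_sign}
The function $\tau$ in Section~\ref{scheme3} is a test.
\end{lemma}
\begin{Proof}
Let $s\le R$ and $\xi_j=2^j(2s-2K+1)/m$, so that $1/m\le|\xi_0|\le1/8$. By the Chinese remainder theorem, $\sum_pt_{p,j}/p\equiv\xi_j\pmod1$. Thus, $\psi_j$ is within $1/16$ of $\xi_j$ modulo $1$.

Suppose that $|\xi_j|\le3/8$. Then, $|\psi_j-\xi_j|\le1/16$ as real numbers. If $j$ is active, $\psi_j$ has the sign of $\xi_j$, which is positive exactly when $s\ge K$. If $j$ is not active, then $|\xi_j|\le3/16$, and so $|\xi_{j+1}|\le3/8$. Since $|\xi_{\lceil\log m\rceil}|\ge1$, an active index exists, and the first one has the correct sign.
\end{Proof}

\subsection{Converse in the Threshold}
Consider a scheme as in Theorem~\ref{thm_batch}. Fix the $L$ requested indices, and set all other entries of $P$ to zero. Party $i$ now has an input in $\{0,1\}^L$. Its $N$ answers, denoted by $Z_i$, are a function of this input and $(Q,\mathcal S)$. Let $\bar\ell$ be the average of the $\ell_i$. We may assume that $k$ exceeds a large absolute constant and that $\bar\ell\le\log k$.

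Let $w=2^d$ be the largest power of two with $w\le k^{1/3}/\log k$. Order the parties by increasing $\ell_i$. We call the first $w$ parties \emph{probes}, and the next $m=k-w$ parties \emph{free}. The average of $\ell_i$ is at most $\bar\ell$ over the probes, and at most $k\bar\ell/m\le\bar\ell+1$ over the free parties.

Let $s_0=\lfloor m/2\rfloor$. Give the all-zero input to the probes. Among the remaining $M-k\ge k-1$ parties, give the all-one input to $m-s_0=K-s_0-w$ of them, and the all-zero input to the others. Independently for each $l\in[L]$, draw $C^l$ uniformly from $\{s_0,\ldots,s_0+w-1\}$. Then, draw the $l$th bits $X^l\in\{0,1\}^m$ of the free parties uniformly among the vectors of weight $C^l$. Write $X=(X^l)_l$ and $C=(C^l)_l$.

Let $\Phi$ consist of $(Q,A)$ and the answers that the probes would give on the all-one input, under the same $(Q,\mathcal S)$. For a free party $j$, let $\Phi_j$ be $\Phi$ with $Z_j$ removed.

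\begin{lemma}\label{lem_count}
$I(C;\Phi)\ge Ld\,(1-h(\epsilon))$.
\end{lemma}
\begin{Proof}
Write $C^l-s_0$ with $d$ binary digits. Given the more significant digits, the next digit is $\one(C^l-s_0\ge c)$ for a known $c\in[w-1]$. This is the $l$th threshold bit when $w-c$ probes switch to the all-one input, and $\Phi$ contains all the answers for that input. The modified input is a function of $X$, so it is independent of $(Q,\mathcal S)$, and the decoder errs on it with probability at most $\epsilon$. By Fano's inequality and the chain rule, $H(C^l|\Phi)\le d\,h(\epsilon)$. Finally, $H(C)=Ld$.
\end{Proof}

\begin{lemma}\label{lem_small}
Let $\delta_{jl}=1-H(X^l_j|\Phi_j,X^{<l},C^l)$. The average of $\delta_{jl}$ over the free parties $j$ and $l\in[L]$ is at most $4k^{-2/3}$.
\end{lemma}
\begin{Proof}
Given $Q$, the additional answers in $\Phi$ have entropy at most $Lw\bar\ell\le Lk^{1/3}$. Thus, $I(X;\Phi)\le2Lk^{1/3}$. Since $C^l$ is a function of $X^l$, and $X^l$ is independent of $X^{<l}$,
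\begin{align}
\sum_j\delta_{jl}&\le m-H(X^l|\Phi,X^{<l},C^l)\\
&\le m-H(X^l|C^l)+I(X^l;\Phi|X^{<l}).
\end{align}
The bounds $\binom ms\ge2^{mh(s/m)}/(m+1)$ and $h(p)\ge1-(1-2p)^2$, together with $w^2\le m$, give $m-H(X^l|C^l)=O(\log k)$. Summing over $l$ gives $\sum_{j,l}\delta_{jl}\le3Lk^{1/3}$. The claim follows from $m\ge3k/4$.
\end{Proof}

\begin{lemma}\label{lem_flat}
$I(C^l;\Phi_j,X^{<l})\le1+3wd\sqrt{\delta_{jl}}$.
\end{lemma}
\begin{Proof}
Let $Y=(\Phi_j,X^{<l})$. The key point is that $Y$ is computed without using $X^l_j$. Let $\mu_t$ be the distribution of $Y$ when the other $m-1$ bits of $X^l$ are uniform with weight $t$. Given $C^l=s$, with probability $1-s/m$ we have $X^l_j=0$ and $Y\sim\mu_s$. With probability $s/m$, we have $X^l_j=1$ and $Y\sim\mu_{s-1}$. Therefore,
\begin{align}
e_s&:=\Big\|\Big(1-\frac sm\Big)\mu_s-\frac sm\,\mu_{s-1}\Big\|_1\\
&=\mathbb E\Big[\big|1-2\Prb(X^l_j=1|Y,C^l)\big|\;\Big|\;C^l=s\Big].
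\end{align}
Pinsker's inequality gives $(1-2p)^2\le2\ln2\,(1-h(p))$. By Jensen's inequality, the average of $e_s$ over the $w$ values of $s$ is at most $\sqrt{2\delta_{jl}\ln2}$.

Comparing total masses shows that $|1-2s/m|\le e_s$. By the triangle inequality,
\begin{align}
d_{\rm TV}(\mu_s,\mu_{s-1})\le e_s+|1-2s/m|\le2e_s.
\end{align}
Hence, every $\mu_t$ with $s_0-1\le t\le s_0+w-1$ is within distance $2\sum_se_s\le3w\sqrt{\delta_{jl}}$ of $\mu_{s_0-1}$. The same is true for the distribution of $Y$ given any value of $C^l$, as it is a mixture of two of the $\mu_t$.

We can thus couple $Y$ with a variable $Y'\sim\mu_{s_0-1}$ that is independent of $C^l$, such that $\Delta=\one(Y\ne Y')$ has mean at most $3w\sqrt{\delta_{jl}}$. Then,
\begin{align}
I(C^l;Y)&\le I(C^l;\Delta|Y')+I(C^l;Y|Y',\Delta)\\
&\le1+d\,\Prb(\Delta=1),
\end{align}
which proves the lemma.
\end{Proof}

We now prove Theorem~\ref{thm_batch}. The input of party $j$ has $L$ bits, so
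\begin{align}
I(C;\Phi)-I(C;\Phi_j)\le H(Z_j|Q)\le L(\ell_j+1).
\end{align}
By the chain rule, $I(C;\Phi_j)\le\sum_lI(C^l;\Phi_j,X^{<l})$. Lemmas~\ref{lem_count} and~\ref{lem_flat} then give
\begin{align}
\ell_j\ge d\,(1-h(\epsilon))-2-\frac{3wd}{L}\sum_{l=1}^L\sqrt{\delta_{jl}}.
\end{align}
Average over the free parties. By Lemma~\ref{lem_small} and concavity, the last term has average at most $6wdk^{-1/3}\le2$. Thus, $\bar\ell\ge d(1-h(\epsilon))-5$. Since $d\ge\frac13\log k-\log\log k-1$, Theorem~\ref{thm_batch} follows.

\subsection{Converse in the Error}
The next lemma is from \cite{bckpp}. We include its proof for completeness.

\begin{lemma}\label{lem_rank}
Let $\mathcal X\subseteq\mathcal U\subseteq[q]^t$. Suppose that each $a\in\mathcal X$ lies in a cube $\prod_i\{a_i,b_i\}\subseteq\mathcal U$, with $a_i\ne b_i$ for all $i$, that contains no other point of $\mathcal X$. Then, $|\mathcal X|\le(1-1/q)^t|\mathcal U|$.
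\end{lemma}
\begin{Proof}
The indicators of these cubes are linearly independent over $\F_2$. Every function in their span is supported on $\mathcal U$, and sums to zero on every axis-parallel line. For each coordinate in turn, mark the most frequent symbol among the remaining points of $\mathcal U$, and delete the points that use it. At most $(1-1/q)^t|\mathcal U|$ points remain. If a function in the span vanishes on them, it vanishes at all points with no marked symbol. By the line sums and induction on the number of marked symbols, it vanishes everywhere. This bounds the dimension $|\mathcal X|$ of the span.
\end{Proof}

\begin{lemma}\label{lem_eps}
Every scheme that satisfies \eqref{rel} and \eqref{leak} has $D\ge M$ and $D\ge\frac{M}{10}\log\min(M,\log\frac1\epsilon)$.
\end{lemma}
\begin{Proof}
Fix $\theta$, and set the other entries of $P$ to zero. Let $Z_i(x_i)$ denote the answers of party $i$. Each party can change $f$ on some input, and $\epsilon<1/2$. Hence, the alphabet of each $Z_i$ has at least two symbols, and $D\ge M$.

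Let $q=\lfloor2^{2D/M}\rfloor\ge4$ and $t=\lceil2q\ln q\rceil\le q^2$. It suffices to show that $\min(M,\log\frac1\epsilon)\le q^5$. This is clear if $t>M/2$, so assume that $t\le M/2$. By Markov's inequality, there are $t$ parties, say $1,\ldots,t$, whose alphabets have at most $q$ symbols. Give the input $1$ to $K-1$ of the other parties, and $0$ to the rest. Then, $f$ is the OR of $x=(x_1,\ldots,x_t)$.

Let $\sigma$ consist of $Q$ and the answers of the other parties. The view of the user is
\begin{align}
z(x)=(\sigma,Z_1(x_1),\ldots,Z_t(x_t)).
\end{align}
Apply \eqref{leak} to the uniform distribution on two non-zero inputs $x,x'$. By Pinsker's inequality, the distributions of $z(x)$ and $z(x')$ are within total variation distance $\eta=2\sqrt\epsilon\ge\epsilon$.

We define decreasing events $\mathcal G_0\supseteq\mathcal G_1\supseteq\cdots$ on $(Q,\mathcal S)$. Let $\mathcal G_0$ be the event that all $2^t$ views $z(x)$ are decoded correctly. Let $\mathcal X_r$ be the set of values that $z(0)$ takes on $\mathcal G_r$. Let $\mathcal U_r$ be the set of views that agree with some member of $\mathcal X_r$, except possibly in the answers of party $1$. Let $\mathcal G_{r+1}$ be the event that $\mathcal G_r$ holds and $z(x)\in\mathcal U_r$ for all $x$.

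Put $\eta_r=1-\Prb(\mathcal G_r)$, so that $\eta_0\le2^t\eta$. On $\mathcal G_r$, both $z(0)$ and $z(1,0,\ldots,0)$ lie in $\mathcal U_r$. By privacy, $\Prb(z(x)\notin\mathcal U_r)\le\eta_r+\eta$ for every $x\ne0$. A union bound gives $\eta_{r+1}\le2^t(\eta_r+\eta)$, and hence,
\begin{align}\label{etas}
\eta_r\le2^{(t+1)(r+1)}\eta.
\end{align}

Now fix a value of $\sigma$, and let $a_r$ be the number of members of $\mathcal X_r$ with this value. At most $qa_r$ members of $\mathcal U_r$ have this value. Each member of $\mathcal X_{r+1}$ is the corner $z(0)$ of a cube $\{z(x)\}_x\subseteq\mathcal U_r$. The other corners of this cube decode to $1$, whereas all members of $\mathcal X_{r+1}$ decode to $0$. In particular, $Z_i(0)\ne Z_i(1)$ for all $i\le t$. By Lemma~\ref{lem_rank},
\begin{align}
a_{r+1}\le(1-1/q)^t\,q\,a_r\le a_r/q.
\end{align}
Since $a_0\le q^t$, we get $a_{t+1}=0$ for every $\sigma$, i.e., $\eta_{t+1}=1$. By \eqref{etas},
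\begin{align}
\log\frac1\epsilon\le2(t+1)(t+2)+2\le q^5,
\end{align}
which proves the lemma.
\end{Proof}

Finally, we prove Theorem~\ref{thm_conv}. By \eqref{leak}, $I(P;Q,A)\le1+\epsilon\le k^{1/3}$ for $k\ge8$. Theorem~\ref{thm_batch} with $L=1$, together with $D\ge M$, gives $D=\Omega(M\log2k)$ for all $k$. Since
\begin{align}
\log n\le\log2k+\log\min\Big(M,\log\frac1\epsilon\Big),
\end{align}
Theorem~\ref{thm_conv} follows from Lemma~\ref{lem_eps}.

\end{document}
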